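# CONFIDENCE AMPLIFICATION AND THE EXISTENCE OF ASYMPTOTICALLY OPTIMAL BANDIT POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which logarithmic regret constants are achievable in stochastic bandits with finitely many arms, i.i.d. observations, and a unique optimal arm. The model may be any set of such instances, structured or nonparametric. A finite constant is achievable exactly when a sequence of estimable allocation rules attains it while eventually satisfying each change-of-measure inequality at all laws, including laws outside the model. Our policy amplifies independent base tests into pull allowances, using a large-deviation bound for U-statistics that is uniform over all distributions. For countable unions of total-variation-compact models with continuous gaps, an asymptotically optimal policy exists if and only if the Graves–Lai constant can be consistently estimated. For these models we also find the exact factor lost when it cannot. Optimal policies follow for all continuously parametrized o-minimal models. For symmetric rewards with an unknown finite moment of order above one, and any semialgebraic structure on the means, one policy is optimal at every instance with densities. In contrast, a two-armed model has a finite lower bound everywhere and admits no policy with logarithmic regret. The results are asymptotic, and we make no claim of computational efficiency.

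## 1 INTRODUCTION

Every bandit model comes with a lower bound $C(\nu)\log T$ on the regret of uniformly efficient policies (Lai & Robbins, 1985; Burnetas & Katehakis, 1996; Graves & Lai, 1997). Matching policies have been built for particular models or under regularity conditions. Anonymous (2026) obtains parameter-free logarithmic regret for symmetric heavy-tailed graph-unimodal bandits by amplifying tests of constant confidence, and leaves a gap to the lower bound. Two general questions lie behind that work: which assumptions permit logarithmic regret, and when can the lower bound be attained? We answer both for finitely many arms, i.i.d. observations, and a unique optimum.

The obstacle is that the lower bound treats each instance separately. A policy acts on estimates, so it must guard against the alternatives of every law compatible with its data, and some of these laws lie outside the model. On the other hand, efficiency is a pointwise requirement, so any given alternative can be ignored for a finite time. Neither finiteness nor continuity of $C$ captures this balance.

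We express it as a deterministic inequality between allocations and single-observation divergences. Every policy with logarithmic regret yields a solution. Conversely, a solution defines a base test whose error exponent is controlled by a distribution-free version of Sanov's theorem. Each test that passes multiplies the number of times its recommended arm may be pulled. The total allowance of a wrong arm has finite expectation, so the tests account for all growing regret.

Our contributions are:

1. A necessary and sufficient condition for a finite regret constant to be achievable, with no topological, dimensional, or moment assumption on the model (Theorem 3).
2. For models that are $\sigma$-compact in total variation, an equivalence between asymptotic optimality and consistent estimation of $C$, and a formula for the best achievable multiple of $C$ (Corollaries 5 and 6).
3. Optimal policies for broad structured and heavy-tailed families, and examples in which the lower bound cannot be attained (Sections 5 and 6).

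## 2 RELATED WORK

**Attaining the lower bound.** Graves & Lai (1997) treat compact parameter spaces under continuity and further regularity conditions. OSSB assumes that the optimal allocation is unique and continuous (Combes et al., 2017). Dong & Ma (2023) and Wagenmaker & Foster (2023) cover general finite decision problems under conditions on divergences and model complexity. Nonparametric results include bounded rewards (Honda & Takemura, 2010) and known moment classes (Agrawal et al., 2021). A recent preprint derives optimal regret for a known reward class from log-optimal asymptotic e-values (arXiv:2612.15875); our base tests play a similar role. We know of no earlier necessary and sufficient condition for general structured models.

**Parameter-free bandits.** Logarithmic regret is impossible over unrestricted ranges or moment classes, where the lower bound itself is infinite (Ashutosh et al., 2021; Hadiji & Stoltz, 2023). Genalti & Metelli (2026) and Do & Nguyen (2026) study adaptation to unknown moments. Symmetry restores polylogarithmic (Tamás et al., 2025) and logarithmic regret (Anonymous, 2026). From the latter work we take the ideas of combining independent bases and of charging an error by the number of decisions it can control.

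**Consistency and large deviations.** Le Cam & Schwartz (1960) characterize consistent estimability through the functionals that we call polynomials. Dembo & Peres (1994) characterize consistent testing by countable unions of closed sets. Theorems 3 and 4 are counterparts for regret. Large deviations of U-statistics under a fixed law are known (Eichelsbacher & Schmock, 2002). Our uniform bound combines the conditioning argument of Csiszár (1984) with correlation rounding (Raghavendra & Tan, 2012). Estimating first and then verifying with a tailored allocation goes back to Chernoff (1959).

## 3 SETTING AND BASE CONSTRUCTION

### 3.1 MODELS AND THE LOWER BOUND

Arm $j\in\{1,\dots,K\}$ produces i.i.d. observations in a Polish space. Let $\mathcal I$ be the set of all $K$-tuples of laws on that space. A *model* is a set $\mathcal M\subseteq\mathcal I$ together with a gap vector $\Delta(\nu)\in[0,\infty)^K$ for each $\nu\in\mathcal M$. The gap vector has exactly one zero coordinate, $a(\nu)$. Gaps are usually differences of means, but the general theory does not require this.

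A policy knows the model and knows neither the instance nor the horizon. With $N_j(T)$ the pull count, its regret is $R_T(\nu)=\sum_j\Delta_j(\nu)\,\mathbb E_\nu N_j(T)$. It is *uniformly efficient* if $R_T(\nu)=o(T^\alpha)$ for all $\nu\in\mathcal M$ and $\alpha>0$.

With $0\cdot\infty=0$ and $\inf\varnothing=\infty$, define

$$I_\eta(\rho,\lambda)=\sum_j\eta_j\,\mathrm{KL}(\rho_j,\lambda_j),\qquad \Lambda(\nu)=\{\lambda\in\mathcal M:\lambda_{a(\nu)}=\nu_{a(\nu)},\ a(\lambda)\ne a(\nu)\},$$

$$C(\nu)=\inf\big\{\langle\Delta(\nu),\eta\rangle:\ \eta\in(0,\infty)^K,\ I_\eta(\nu,\lambda)\ge1\text{ for all }\lambda\in\Lambda(\nu)\big\}.\tag{1}$$

Every uniformly efficient policy satisfies the Graves–Lai bound, reproved in Appendix B.1:

$$\liminf_{T\to\infty}R_T(\nu)/\log T\ge C(\nu).\tag{2}$$

A function $c:\mathcal M\to[0,\infty]$ is *achievable* if one uniformly efficient policy has $\limsup_T R_T(\nu)/\log T\le c(\nu)$ at every $\nu\in\mathcal M$. A policy is *optimal* if it achieves $C$.

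### 3.2 ESTIMABLE ALLOCATION RULES

A *block of order $k$* consists of $k$ observations from each arm. A bounded measurable function $\phi$ of a block defines the *polynomial* $\rho\mapsto\mathbb E_\rho\phi$ on $\mathcal I$. A function is *estimable* if it is a uniform limit of polynomials. Polynomials form an algebra, so any continuous function of finitely many polynomials is estimable. Estimable functions are continuous in total variation (TV).

A *certificate for $c$* is a sequence of estimable maps $\eta^m:\mathcal I\to[0,\infty)^K$ and $v^m:\mathcal I\to\mathbb R^K$ with two properties.

**Safety.** For each $\lambda\in\mathcal M$ there is $m_0(\lambda)$ such that, for $m\ge m_0(\lambda)$,

$$I_{\eta^m(\rho)}(\rho,\lambda)\ge v^m_a(\rho)\qquad\text{for all }\rho\in\mathcal I\text{ and }a\ne a(\lambda).\tag{3}$$

**Cost.** For each $\nu\in\mathcal M$,

$$v^m_{a(\nu)}(\nu)\to1,\qquad\limsup_m\,\langle\Delta(\nu),\eta^m(\nu)\rangle\le c(\nu).\tag{4}$$

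Here $\eta^m(\rho)$ is the allocation used when the data resemble $\rho$, and $v^m_a(\rho)$ is the evidence claimed for arm $a$.

### 3.3 A DISTRIBUTION-FREE BASE TEST

Given $n_j$ observations from each arm $j$, the U-statistic of a kernel of order $k$ averages the kernel over all choices of an ordered list of $k$ distinct observations from each arm.

**Lemma 1 (Uniform large deviations).** *Let $\psi$ be a kernel of order $k$ with $|\psi|\le H$, and suppose $\Psi(\rho)=\mathbb E_\rho\psi\ge0$ on $\mathcal I$. Fix $\zeta>0$ and $\epsilon\in(0,1/2)$, and suppose*

$$\ell\ge k\epsilon^{-2}\lceil4H^2k/(\epsilon\zeta^2)\rceil,\qquad\min_j n_j\ge\epsilon\ell,\qquad0\le L\le\ell.$$

*If $\lambda\in\mathcal I$ satisfies $I_n(\rho,\lambda)\ge L$ whenever $\Psi(\rho)\le2\zeta/\epsilon$, then the U-statistic $\widehat\Psi$ obeys*

$$\mathbb P_\lambda\{\widehat\Psi\le\zeta\}\le e^{-(1-2\epsilon)L}.\tag{5}$$

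The threshold on $\ell$ involves neither $\lambda$ nor the observation space. One schedule of sample sizes can therefore serve an arbitrary model.

The base test estimates $(\eta^m,v^m)$ on a short pilot sample. It then follows the estimated allocation on fresh data and checks that these data reproduce the pilot estimate.

**Lemma 2 (Base test).** *Fix a certificate. For each $m\ge4$ there is $\ell_m$ such that, for every $\ell\ge\ell_m$, some procedure pulls each arm at most $\ell^2$ times and returns credits $Z_1,\dots,Z_K\in[0,\ell]$ with the following properties at each $\nu\in\mathcal M$.*

1. *If $m\ge m_0(\nu)$ and $a\ne a(\nu)$, then $\mathbb E_\nu e^{Z_a}\le1+e^{-\ell/(2m)}$.*
2. *$\mathbb E_\nu Z_{a(\nu)}\ge(1-o(1))\ell$.*
3. *The expected regret is at most $\{\langle\Delta(\nu),\eta^m(\nu)\rangle+o(1)\}\ell$.*

*The $o(1)$ terms vanish as $m\to\infty$, uniformly in $\ell\ge\ell_m$.*

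Appendix A proves both lemmas.

## 4 AMPLIFICATION AND ACHIEVABLE REGRET

### 4.1 ARBITRARY MODELS

**CREDIT policy.** The *allowance* of an arm is the exponential of its accumulated credit. Whenever no base is running, pull the lowest-indexed arm whose number of pulls outside bases is below its allowance. If there is none, start the next base. Base $r$ uses $\ell=r$ and the largest $m\in[4,\sqrt r]$ with $\ell_m\le r$. For the finitely many $r$ without such an $m$, it pulls each arm once and gives no credit.

**Theorem 3 (Characterization of achievable constants).** *Let $\mathcal M$ be any model. If $c:\mathcal M\to[0,\infty]$ has a certificate, then CREDIT achieves $c$. Conversely, every achievable $c:\mathcal M\to[0,\infty)$ has a certificate.*

In particular, a model admits logarithmic regret at every instance exactly when some finite function has a certificate.

*Proof sketch.* The expected pull counts of a policy are polynomials. After normalization, they satisfy (3) by change of measure. In the other direction, independence and Lemma 2 bound the expected final allowance of a wrong arm by a convergent product. New bases stop being launched once the optimal arm has credit $\log T$, and each unit of that credit costs at most $c(\nu)+o(1)$. Appendix B gives the details. □

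### 4.2 $\sigma$-COMPACT MODELS

A model is *weakly $\sigma$-compact* if it is an increasing union of weakly compact *pieces* $\mathcal M_m$, with $\Delta$ continuous on each piece. It is *TV-$\sigma$-compact* if the pieces can be chosen compact in total variation. The two topologies agree on such pieces.

This is the form that unknown parameters usually take. The class of rewards with some finite moment of order above one gives a weakly $\sigma$-compact model. A TV-continuous family with continuous gaps and a $\sigma$-compact parameter set gives a TV-$\sigma$-compact model.

**Theorem 4 (Covering criterion).** *Let $\mathcal M$ be weakly $\sigma$-compact and $c:\mathcal M\to[0,\infty]$. Then $c$ is achievable if*

$$\text{for each rational }t>0,\ \{c<t\}\text{ is covered by countably many weakly compact subsets of }\{C\le t\}.\tag{6}$$

*If $\mathcal M$ is TV-$\sigma$-compact, condition (6) is also necessary.*

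*Proof sketch.* An allocation that is strictly feasible against one piece remains feasible in a neighborhood. Since (3) is linear in $(\eta,v)$, a partition of unity joins these local allocations into a certificate. For necessity, the instances satisfying $R_T\le t\log T$ from a given time onward form a closed subset of each piece. See Appendix C. □

**Corollary 5 (Optimality is equivalent to estimability).** *For a TV-$\sigma$-compact model, the following are equivalent.*

1. *An optimal policy exists.*
2. *Some estimator based on $n$ observations per arm converges in probability to $C(\nu)$, at every $\nu\in\mathcal M$.*
3. *$C$ is a pointwise limit of TV-continuous functions from $\mathcal M$ to $[0,\infty]$.*

The estimator needs no rate of convergence, and it need not produce an allocation. When none exists, the loss is determined by how closely cheap and expensive instances are interleaved.

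**Corollary 6 (Exact price).** *Let $\mathcal M$ be TV-$\sigma$-compact and $\kappa\ge1$. Then $\kappa C$ fails to be achievable if and only if there are numbers $s>0$ and $t>\kappa s$, and a nonempty compact subset $F$ of some piece, such that $F\cap\{C\le s\}$ and $F\cap\{C>t\}$ are both dense in $F$.*

## 5 STRUCTURED AND HEAVY-TAILED MODELS

In this section and the next, gaps are differences of means. Appendix D proves the three corollaries below.

**Graph-unimodal models.** Fix a graph on the arms with neighborhoods $\mathcal N(i)$, and a class $\mathcal P$ of reward laws. Consider all instances from $\mathcal P$ with a unique optimum in which every other arm has a strictly better neighbor. The complete graph gives the unstructured problem. With $\mu^\star$ the optimal mean and $K_{\inf}(P,x)=\inf\{\mathrm{KL}(P,Q):Q\in\mathcal P,\ \mu(Q)>x\}$,

$$C(\nu)=\sum_{j\in\mathcal N(a(\nu))}\frac{\Delta_j(\nu)}{K_{\inf}(\nu_j,\mu^\star)}.\tag{7}$$

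**Corollary 7 (Graph-unimodal optimality).** *Let $\mathcal P$ be a countable union of weakly compact sets. Suppose that on each of them the mean is continuous and $P\mapsto\mathrm{KL}(P,Q)$ is upper semicontinuous for every $Q\in\mathcal P$. Then an optimal policy exists for every graph.*

No continuity of $K_{\inf}$ is assumed. Student rewards with unknown location, scale, and degrees of freedom above one are an example.

**Tame parametric models.** The next result allows arbitrary definable dependence between arms.

**Corollary 8 (Tame optimality).** *Let $\theta\mapsto\nu^\theta$ be a weakly continuous parametrization of a model by $\Theta\subseteq\mathbb R^d$. Suppose $\Theta$, the gaps, and the functions $\mathrm{KL}(\nu_j^\theta,\nu_j^{\theta'})$ are definable in one o-minimal expansion of the real field. Then an optimal policy exists.*

By Wilkie (1996), this covers Gaussian rewards with known or unknown variances, and Bernoulli, Poisson, exponential, and uniform rewards, under any semialgebraic constraints. Sparse, low-rank, and multimodal structures are included. The optimal allocation may be discontinuous, nonunique, or unattained.

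**Symmetric heavy tails.** Let $\Theta\subseteq\mathbb R^K$ be a semialgebraic set of vectors with a unique largest coordinate. Consider all instances with mean vector in $\Theta$ whose arms are symmetric about their means and have a finite moment of some order above one. Write $P^x$ for the reflection of $P$ about $x$, and set

$$J(P,x)=\mathrm{KL}\big(P,\tfrac12(P+P^x)\big),\qquad J(P,\pm\infty)=\log2.$$

For a mean vector $\mu$ with best arm $a$, let $A(\mu)=\{\theta\in\Theta:\theta_a=\mu_a<\max_j\theta_j\}$, with closure $\bar A(\mu)$ in $[-\infty,\infty]^K$. Define

$$\bar C(\nu)=\inf\Big\{\langle\Delta(\nu),\eta\rangle:\ \eta\in(0,\infty)^K,\ \sum_j\eta_jJ(\nu_j,\theta_j)\ge1\text{ for all }\theta\in\bar A(\mu)\Big\}.\tag{8}$$

**Corollary 9 (Parameter-free optimality).** *The function $\bar C$ is finite and is achieved by a policy that knows only $\Theta$. It equals $C$ at every instance whose arms have densities. For graph-unimodal $\Theta$, if arm $j$ has centered $p_j$-th moment at most $M_j$ with $p_j\in(1,2]$, then*

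$$\bar C(\nu)=\sum_{j\in\mathcal N(a(\nu))}\frac{\Delta_j}{\inf_{x\ge\mu^\star}J(\nu_j,x)}=O\Big(\sum_{j\in\mathcal N(a(\nu))}\big[\Delta_j+M_j^{2/p_j}\Delta_j^{-1}\big]\Big).\tag{9}$$

Table 1 compares this with the bounds of Anonymous (2026), whose moment and gap powers agree only at $p_j=2$.

Table 1: Coefficient of $\log T$ for each neighbor of the optimum, up to constants.

| Result | Coefficient | Guarantee |
|---|---|---|
| APR-LOCAL | $\Delta_j+M_j^{1/(p_j-1)}\Delta_j^{-1/(p_j-1)}$ | Finite-time upper bound |
| CREDIT | $\Delta_j+M_j^{2/p_j}\Delta_j^{-1}$ | Asymptotic upper bound |
| Gaussian subfamily | $M_j^{2/p_j}\Delta_j^{-1}$ | Asymptotic lower bound |

## 6 UNATTAINABLE LOWER BOUNDS

**A finite lower bound without logarithmic regret.** Let $P_x$ be uniform on $[x,x+1]$, and let $r_2,r_3,\dots$ enumerate the rationals in $[0,1]$. Set

$$Q_k=(1-1/k)P_{r_k}+k^{-1}P_{3k},\qquad\mathcal P=\{P_x:x\in[0,1]\}\cup\{Q_k:k\ge2\}.$$

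The unstructured two-armed model over $\mathcal P$ is TV-$\sigma$-compact. The only finite divergences between distinct members are $\mathrm{KL}(P_{r_k},Q_k)=\log\frac{k}{k-1}$, so $C$ is finite everywhere.

Consider the instances $(P_1,P_x)$ with $x\in[0,1/2]$. Each $Q_k$ has mean above $3$, so (7) gives $C\ge(k-1)/2$ at $x=r_k$. Thus $C$ is unbounded on every subinterval. If a finite function were achievable, Theorem 4 would cover $[0,1/2]$ by countably many closed sets on each of which $C$ is bounded. This contradicts Baire's theorem, so no policy has logarithmic regret on the whole model.

**Laws outside the model matter.** Take two unit-variance Gaussian arms with means $(x,0)$ for irrational $x\in(0,1)$, and $(x,2)$ for rational $x\in(0,1)$. Every $\Lambda(\nu)$ is empty, so $C\equiv0$.

Suppose $0$ had a certificate, and let $\rho_x$ have means $(x,0)$. The closed sets

$$\{x:\eta_2^m(\rho_x)\le1/8\text{ and }v_1^m(\rho_x)\ge1/2\text{ for all }m\ge n\},\qquad n\ge1,$$

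cover the irrationals. By Baire's theorem, one contains an interval and hence a rational $x$. Safety at $\rho_x$ against the instance $(x,2)$ then gives $2\cdot\frac18\ge\frac12$, which is false. By Theorem 3, no optimal policy exists, although $C$ is constant. The $\sigma$-compactness assumption in Corollary 5 therefore cannot be dropped.

## 7 CONCLUSION

Change of measure is the only obstruction to a logarithmic regret constant, provided it is imposed at all laws through estimable allocation rules. For TV-$\sigma$-compact models, the existence of an optimal policy reduces to consistent estimation of a single number. Our construction does not control the time at which the asymptotics begin or the cost of computing a certificate. Tied optima and infinite action sets remain open.

## REFERENCES

Agrawal, S., Juneja, S., and Koolen, W. M. Regret minimization in heavy-tailed bandits. *COLT*, 2021.

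Anonymous. Constant-rank confidence amplification for parameter-free heavy-tailed graph-unimodal bandits. Submitted to ICLR 2027, 2026.

Ashutosh, K., Nair, J., Kagrecha, A., and Jagannathan, K. Bandit algorithms: Letting go of logarithmic regret for statistical robustness. *AISTATS*, 2021.

*Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values.* arXiv:2612.15875, 2026.

Burnetas, A. N., and Katehakis, M. N. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 1996.

Chernoff, H. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

Combes, R., Magureanu, S., and Proutiere, A. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

Csiszár, I. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.

Dembo, A., and Peres, Y. A topological criterion for hypothesis testing. *Annals of Statistics*, 1994.

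Do, T. N., and Nguyen, H. D. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.

Dong, K., and Ma, T. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.

Eichelsbacher, P., and Schmock, U. Large deviations of U-empirical measures in strong topologies and applications. *Annales de l'Institut Henri Poincaré*, 2002.

Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

Genalti, G., and Metelli, A. M. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

Graves, T. L., and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

Hadiji, H., and Stoltz, G. Adaptation to the range in K-armed bandits. *JMLR*, 2023.

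Honda, J., and Takemura, A. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

Lai, T. L., and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

Le Cam, L., and Schwartz, L. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 1960.

Raghavendra, P., and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Tamás, A., Szentpéteri, S., and Csáji, B. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. *AISTATS*, 2025.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Wagenmaker, A., and Foster, D. J. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.

Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 1996.

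## A COMPLETE BASE-TEST PROOFS

### A.1 UNIFORM LARGE DEVIATIONS

*Proof of Lemma 1.* Let $E=\{\widehat\Psi\le\zeta\}$ and $D=-\log\mathbb P_\lambda(E)$. We may assume $D\le\ell$. The conditional law $\mathbb Q=\mathbb P_\lambda(\cdot\mid E)$ has $\mathrm{KL}(\mathbb Q,\mathbb P_\lambda)=D$ and is invariant under permutations within each arm's sample. Expectations in this proof are under $\mathbb Q$. Put $R=\lceil4H^2k/(\epsilon\zeta^2)\rceil$, so that $Rk\le\epsilon^2\ell\le\epsilon n_j$.

*Step 1: bound the predictive divergences.* For $r\le Rk$, let $\mathcal F_r$ be generated by the first $r$ observations of every arm. Let $\rho_j^r$ be the conditional law of the last observation of arm $j$ given $\mathcal F_r$. By exchangeability, this is also the conditional law of every observation of that arm with index above $r$. Set $d_j(r)=\mathbb E\,\mathrm{KL}(\rho_j^r,\lambda_j)$.

Divergence from a product law is at least the sum of the marginal divergences. Applying this conditionally on $\mathcal F_r$ and using the chain rule gives

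$$D\ge\sum_j(n_j-r)d_j(r)\ge(1-\epsilon)\sum_jn_jd_j(r).\tag{10}$$

In particular, $\sum_jd_j(Rk)\le2/\epsilon$. By telescoping, some $r\in\{0,k,\dots,(R-1)k\}$ satisfies

$$\sum_j\{d_j(r+k)-d_j(r)\}\le\frac2{\epsilon R}.\tag{11}$$

*Step 2: show that the next block is nearly independent.* Let $Y$ be the block with indices $r+1,\dots,r+k$, and let $\mathbb Q^r$ be its conditional law given $\mathcal F_r$. Write $\rho^{\otimes k}$ for the law of a block under $\rho$.

The chain rule expands $\mathbb E\,\mathrm{KL}(\mathbb Q^r,\lambda^{\otimes k})$ into $k$ terms per arm. Each term for arm $j$ is the expected divergence from $\lambda_j$ of one observation, conditional on other observations with indices at most $r+k$. Swap that observation with the last observation of its arm and enlarge the conditioning to $\mathcal F_{r+k}$. By exchangeability and convexity, the term is at most $d_j(r+k)$.

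The marginals of $\mathbb Q^r$ are the $\rho_j^r$, and all the divergences involved are finite. Hence (11) gives

$$\mathbb E\,\mathrm{KL}\big(\mathbb Q^r,(\rho^r)^{\otimes k}\big)=\mathbb E\,\mathrm{KL}(\mathbb Q^r,\lambda^{\otimes k})-k\sum_jd_j(r)\le\frac{2k}{\epsilon R}.$$

*Step 3: apply the hypothesis.* Exchangeability gives $\mathbb E\psi(Y)=\mathbb E\widehat\Psi\le\zeta$. By the inequalities of Pinsker and Jensen,

$$\mathbb E\Psi(\rho^r)\le\zeta+2H\sqrt{k/(\epsilon R)}\le2\zeta.$$

Since $\Psi\ge0$, Markov's inequality shows that $\Psi(\rho^r)\le2\zeta/\epsilon$ with probability at least $1-\epsilon$. On that event $I_n(\rho^r,\lambda)\ge L$. Therefore $\sum_jn_jd_j(r)\ge(1-\epsilon)L$, and (10) gives $D\ge(1-\epsilon)^2L\ge(1-2\epsilon)L$. □

### A.2 THE BASE TEST

*Proof of Lemma 2.* Replace each coordinate of $\eta^m$ by a polynomial between $\eta_j^m$ and $\eta_j^m+1/m$. Replace each coordinate of $v^m$ by a polynomial between $v_a^m-1/m$ and $v_a^m$. This preserves (3) and (4), and changes the bound in item 3 only by $o(1)\ell$.

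Fix $m$, put $\epsilon=1/m$, and write $g(\rho)=(\eta^m(\rho),v^m(\rho))=\mathbb E_\rho\phi$. Here $\phi$ is a vector-valued kernel of order $k$ with Euclidean norm at most $B$. The procedure has three steps.

1. Average $\phi$ over $\lceil\sqrt\ell\rceil$ fresh blocks to obtain $u=(\hat\eta,\hat v)$. Let $\hat a$ maximize $\hat v_a$, and set $b=\min\{\hat v_{\hat a},1\}-\epsilon$. If $b<1/2$, stop without credit.
2. Draw $n_j=\lceil(\max\{\hat\eta_j,0\}+\epsilon)\ell\rceil$ fresh observations from each arm $j$. Compute the U-statistic $\widehat\Psi$ of the order-$2k$ kernel $\psi(y,y')=\langle\phi(y)-u,\phi(y')-u\rangle$.
3. If $\widehat\Psi\le\epsilon^3/2$, set $Z_{\hat a}=(1-3\epsilon)b\ell$. All other credits are zero.

Given the pilot, $|\psi|\le4B^2$ and $\Psi(\rho)=|g(\rho)-u|^2$. Below, "large $\ell$" refers to thresholds depending only on $m,k,B$, and $\ell_m$ is their maximum. For large $\ell$, each arm is pulled at most $\ell^2$ times.

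*Wrong credits.* Condition on a pilot with $\hat a\ne a(\nu)$ and $b\ge1/2$. If $\Psi(\rho)\le\epsilon^2$, then $n_j\ge\ell\eta_j^m(\rho)$ for all $j$, and $v^m_{\hat a}(\rho)\ge b$. Safety against $\nu$ gives $I_n(\rho,\nu)\ge b\ell$.

For large $\ell$, Lemma 1 applies with $\zeta=\epsilon^3/2$ and $L=b\ell$. The check therefore passes with probability at most $e^{-(1-2\epsilon)b\ell}$. Multiplying by $e^{(1-3\epsilon)b\ell}$ gives at most $e^{-\epsilon\ell/2}$, which proves item 1.

*Correct credit.* We have $\mathbb E_\nu|u-g(\nu)|^2\le B^2/\sqrt\ell$. The statistic $\widehat\Psi$ is an average of means of $\lfloor\min_jn_j/(2k)\rfloor$ independent terms. Its conditional variance is therefore at most $16B^4/\lfloor\epsilon\ell/(2k)\rfloor$. For large $\ell$, Chebyshev's inequality shows that, outside an event of probability $\epsilon$,

$$|u-g(\nu)|^2\le\epsilon^3/4,\qquad\text{and}\qquad|\widehat\Psi-\Psi(\nu)|\le\epsilon^3/4\ \text{ if step 2 is reached}.$$

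Taking $\rho=\lambda=\nu$ in (3) shows that $v_a^m(\nu)\le0$ for $a\ne a(\nu)$ and $m\ge m_0(\nu)$. By (4), for large $m$ the displayed event gives $\hat a=a(\nu)$, $b=1-o(1)$, and a passed check. This proves item 2.

*Regret.* The expected number of pulls of arm $j$ is at most

$$k\lceil\sqrt\ell\rceil+1+\{\eta_j^m(\nu)+B\ell^{-1/4}+\epsilon\}\ell.$$

For large $\ell$ this is at most $\{\eta_j^m(\nu)+2\epsilon\}\ell$, which proves item 3. □

## B COMPLETE PROOF OF THE CHARACTERIZATION

### B.1 CHANGE OF MEASURE

Write $n^T_j(\rho)=\mathbb E_\rho N_j(T)$. For any policy, any $\rho,\lambda\in\mathcal I$, and any arm $a$, the inequality of Garivier et al. (2019) states that

$$I_{n^T(\rho)}(\rho,\lambda)\ge\mathrm{kl}\Big(\frac{n_a^T(\rho)}T,\frac{n_a^T(\lambda)}T\Big)\ge\frac{n_a^T(\rho)}T\log\frac T{n_a^T(\lambda)}-\log2,\tag{12}$$

where $\mathrm{kl}$ is binary relative entropy.

**Lemma 10 (Limits of allocations).** *Suppose $\eta^m\in[0,\infty)^K$ and $\liminf_mI_{\eta^m}(\nu,\lambda)\ge1$ for every $\lambda\in\Lambda(\nu)$. Then $\liminf_m\langle\Delta(\nu),\eta^m\rangle\ge C(\nu)$.*

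*Proof.* Assume the lower limit is finite and pass to a subsequence attaining it. The suboptimal coordinates are bounded, so we may assume that they converge to those of a vector $\eta$ with $\eta_{a(\nu)}=0$. If $\lambda\in\Lambda(\nu)$ has only finite divergences from $\nu$, then $I_\eta(\nu,\lambda)\ge1$. Otherwise $I_{\eta+\delta\mathbf 1}(\nu,\lambda)=\infty$ for every $\delta>0$. Thus $\eta+\delta\mathbf 1$ is feasible in (1), and we let $\delta\downarrow0$. □

For a uniformly efficient policy, (12) with $\rho=\nu$ and $a=a(\nu)$ verifies this hypothesis for $n^T(\nu)/\log T$. This proves (2).

### B.2 NECESSITY

Suppose a policy achieves a finite function $c$. Given the first $T$ observations of every arm, the expectation of $N_j(T)$ over the policy's randomization is a bounded kernel of order $T$. Hence $n_j^T$ is a polynomial on all of $\mathcal I$. For $T\ge3$, set

$$\eta^T=\frac{n^T}{\log T},\qquad v^T_a=\frac{n_a^T}T-\frac{2\log\log T+\log2}{\log T}.$$

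For each $\lambda\in\mathcal M$ and all large $T$, we have $n_a^T(\lambda)\le\log^2T$ for every $a\ne a(\lambda)$. Dividing (12) by $\log T$ then gives (3), simultaneously for all $\rho$. The regret guarantee gives (4).

### B.3 SUFFICIENCY

Fix $\nu$. The bases use fresh observations, so we may realize them as an infinite independent sequence. Their indices $m_r$ tend to infinity and satisfy $m_r\le\sqrt r$.

*Pulls outside bases.* For $a\ne a(\nu)$, these number at most one more than the final allowance of $a$. Choose $r_0$ such that $m_r$ is defined and at least $m_0(\nu)$ for $r\ge r_0$. By independence and Lemma 2, the expected final allowance is at most

$$\exp\Big(\sum_{r<r_0}r\Big)\prod_{r\ge r_0}\big(1+e^{-\sqrt r/2}\big)<\infty.$$

*Pulls inside bases.* Let $S_r$ be the credit of $a(\nu)$ after $r$ bases. Base $r+1$ starts by time $T$ only if $S_r\le\log T$. Lemma 2 gives $\mathbb ES_r=(1-o(1))r^2/2$, and the $i$-th increment lies in $[0,i]$. Fix $\delta\in(0,1)$. For large $r$, Hoeffding's inequality gives

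$$\mathbb P\{S_r\le(1-\delta)r^2/2\}\le e^{-\delta^2r/8}.$$

Let $r_T=\lceil\sqrt{2\log T/(1-\delta)}\rceil$. Base $r$ incurs regret $O(r^2)$. Bases after $r_T$ therefore contribute at most $\sum_rO(r^2)e^{-\delta^2r/8}=O(1)$ in expectation.

The first $r_T$ bases contribute $O(r_T^3)=O(\log^{3/2}T)$, which proves uniform efficiency. If $c(\nu)<\infty$, item 3 of Lemma 2 and (4) bound their expected contribution by

$$\sum_{r\le r_T}\{c(\nu)+o(1)\}r=\frac{c(\nu)+o(1)}{1-\delta}\log T.$$

Letting $\delta\downarrow0$ completes the proof of Theorem 3. □

## C COMPLETE PROOFS FOR $\sigma$-COMPACT MODELS

We use the joint weak lower semicontinuity of KL. Continuity of the gaps makes $a(\cdot)$ locally constant on each piece. Hence

$$\mathcal L_{m,a}=\{\lambda\in\mathcal M_m:a(\lambda)\ne a\}$$

is compact.

### C.1 APPROXIMATION BY PIECES

For $\nu\in\mathcal M_m$, call $\eta\in(0,\infty)^K$ *$m$-feasible* if $I_\eta(\nu,\cdot)>1$ on $\mathcal L_{m,a(\nu)}$. Let $C_m(\nu)$ be the infimum of $\langle\Delta(\nu),\eta\rangle$ over such $\eta$.

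**Lemma 11 (Stability).** *If $\eta$ is $m$-feasible at $\nu$, then $I_\eta(\rho,\cdot)>1$ on $\mathcal L_{m,a(\nu)}$ for all $\rho$ in a weak neighborhood of $\nu$ in $\mathcal I$. The function $C_m$ is finite and upper semicontinuous on $\mathcal M_m$, and $C_m(\nu)\uparrow C(\nu)$.*

*Proof.* Put $a=a(\nu)$. The set $\{(\rho,\lambda):I_\eta(\rho,\lambda)>1\}$ is open and contains $\{\nu\}\times\mathcal L_{m,a}$. Compactness gives the neighborhood, and upper semicontinuity of $C_m$ follows. The function $I_{\mathbf 1}(\nu,\cdot)$ is positive and lower semicontinuous on $\mathcal L_{m,a}$, so a large multiple of $\mathbf 1$ is $m$-feasible.

Let $\eta$ be feasible in (1). Multiply it by $1+\delta$ and replace its $a$-th coordinate by $n$, obtaining $\eta^{(n)}$. The compact sets $\{\lambda\in\mathcal L_{m,a}:I_{\eta^{(n)}}(\nu,\lambda)\le1\}$ decrease with $n$. A point in their intersection would have $\lambda_a=\nu_a$, hence lie in $\Lambda(\nu)$, contradicting feasibility. So one of the sets is empty.

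Since $\Delta_a(\nu)=0$, this proves $C_m\le C$. The sequence $C_m(\nu)$ is nondecreasing, and Lemma 10 applied to near-minimizers shows that its limit is at least $C(\nu)$. □

### C.2 THE COVERING CRITERION

*Proof of Theorem 4. Step 1: define cost targets.* Assume (6). Enumerate the compact sets and their levels as $(F_i,t_i)$, and put

$$c_m(\nu)=1/m+\min\{t_i:i\le m,\ \nu\in F_i\},\qquad\min\varnothing=\infty.$$

This function is lower semicontinuous. It exceeds $C_m$ on $\mathcal M_m$, and $\lim_mc_m\le c$.

*Step 2: choose local allocations.* For each $s\in\mathcal M_m$, choose an $m$-feasible $\eta^s$ with $\langle\Delta(s),\eta^s\rangle<c_m(s)$. By Lemma 11, $s$ has a weak neighborhood $V_s\subseteq\mathcal I$ such that

- $I_{\eta^s}(\rho,\lambda)>1$ for $\rho\in V_s$ and $\lambda\in\mathcal L_{m,a(s)}$;
- $a(\nu)=a(s)$ and $\langle\Delta(\nu),\eta^s\rangle<c_m(\nu)$ for $\nu\in V_s\cap\mathcal M_m$.

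Basic weak neighborhoods are defined by finitely many integrals of bounded continuous functions. There is therefore a weakly continuous estimable $\beta_s\ge0$ that vanishes outside $V_s$ and has $\beta_s(s)=2$.

*Step 3: join them.* Finitely many sets $\{\beta_s>1\}$ cover $\mathcal M_m$. Summing over these, define

$$w_s=\frac{\beta_s}{\max\{1,\sum_{s'}\beta_{s'}\}},\qquad\eta^m=\sum_sw_s\eta^s,\qquad v_a^m=\sum_{s:\,a(s)=a}w_s.$$

These maps are estimable. The first property of $V_s$ gives (3) for every $\lambda\in\mathcal M_m$. For $\nu\in\mathcal M_m$, the weights sum to one, so the second property gives $v^m_{a(\nu)}(\nu)=1$ and cost below $c_m(\nu)$. We have constructed a certificate, and Theorem 3 applies.

*Step 4: prove necessity.* Suppose the pieces are TV-compact and a policy achieves $c$. Each $R_T$ is continuous on each piece. Thus the sets

$$\{\nu\in\mathcal M_m:R_T(\nu)\le t\log T\text{ for all }T\ge m\}$$

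are compact. They cover $\{c<t\}$, and (2) places them in $\{C\le t\}$. □

### C.3 ESTIMABILITY AND THE EXACT PRICE

*Proof of Corollary 5.* Let $h(x)=x/(1+x)$, with $h(\infty)=1$.

(1 ⇒ 2) For an optimal policy, $h(R_m/\log m)$ is continuous on $\mathcal M_m$ and converges pointwise to $h(C)$. By Stone–Weierstrass, it is within $1/m$ of a polynomial $g_m$ on $\mathcal M_m$. Block averages estimate $g_m$ uniformly over $\mathcal I$. Let $m$ grow slowly enough with the sample size, truncate the estimate to $[0,1]$, and apply $h^{-1}$.

(2 ⇒ 3) If $\widehat C_n$ is a consistent estimator, the functions $h^{-1}(\mathbb E_\nu h(\widehat C_n))$ are TV-continuous and converge to $C$.

(3 ⇒ 1) If $f_n\to C$ with each $f_n$ continuous, the compact sets $\{\nu\in\mathcal M_m:f_n(\nu)\le t\text{ for all }n\ge m\}$ verify (6) for $c=C$. □

*Proof of Corollary 6.* Suppose $F,s,t$ exist. By Lemma 11, $\{C>s\}$ is the countable union of the compact sets $\{\nu\in\mathcal M_m:C_m(\nu)\ge s+1/n\}$. Hence $F\cap\{C\le s\}$ is a dense $G_\delta$ subset of $F$.

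If $\kappa C$ were achievable, (6) at a rational level in $(\kappa s,t)$ would cover this set by countably many compact subsets of $\{C\le t\}$. By Baire's theorem, one of them would have interior in $F$. This contradicts the density of $\{C>t\}$.

Conversely, suppose no such triple exists. Fix a piece and rationals $s>0$ and $t>\kappa s$. Call a relatively open set $U$ *coverable* if $U\cap\{C\le s\}$ is covered by countably many compact subsets of $\{C\le t\}$. The piece has a countable base, so the union of all coverable sets is coverable. Let $F$ be its complement in the piece.

If $F$ were nonempty, some open $U$ meeting $F$ would have $U\cap F$ disjoint from $\{C\le s\}$ or from $\{C>t\}$. In either case $U$ is coverable, since $U\cap F$ is $\sigma$-compact. This contradicts the definition of $F$, so $F$ is empty. Taking the union over pieces and rational $s<t/\kappa$ verifies (6) for $\kappa C$. □

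## D COMPLETE PROOFS OF THE APPLICATIONS

A relatively open subset of a compact metric space is $\sigma$-compact. A function continuous on each of finitely many compact sets is continuous on their union. We use both facts when forming pieces.

### D.1 GRAPH-UNIMODAL MODELS

*Proof of Corollary 7.* Replacing one neighbor of $a(\nu)$ by a law with mean above $\mu^\star$ preserves unimodality. Conversely, every $\lambda\in\Lambda(\nu)$ gives some neighbor of $a(\nu)$ a mean above $\mu^\star$. The constraints in (1) are therefore equivalent to $\eta_j\ge1/K_{\inf}(\nu_j,\mu^\star)$ for these neighbors, which proves (7).

Unimodality is an open condition on the means, so the model is weakly $\sigma$-compact. On each of the given compact sets of laws,

$$\{(P,x):K_{\inf}(P,x)\ge k\}=\bigcap_{Q\in\mathcal P}\big(\{x\ge\mu(Q)\}\cup\{\mathrm{KL}(P,Q)\ge k\}\big)$$

is closed. For an arm $a$ and positive rationals $k_j$, the conditions

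$$a(\nu)=a,\qquad K_{\inf}(\nu_j,\mu^\star)\ge k_j\ \ (j\in\mathcal N(a)),\qquad\sum_{j\in\mathcal N(a)}\Delta_j(\nu)/k_j\le t$$

thus define a compact subset of each piece. These sets lie in $\{C\le t\}$ and cover $\{C<t\}$. Apply Theorem 4. □

### D.2 TAME MODELS

*Proof of Corollary 8.* By cell decomposition (van den Dries, 1998, Chapter 3), a definable set is a finite union of locally closed cells, and the cells can be chosen so that a given definable function is continuous on each. In particular, definable sets are $\sigma$-compact.

Thus $\Theta$ is a countable union of compact sets on which the gaps are continuous. Their images are weakly compact. The gaps remain continuous on these images, because a continuous surjection between compact metric spaces is a quotient map.

The condition $\lambda_a=\nu_a$ is equivalent to $\mathrm{KL}(\nu_a,\lambda_a)=0$. Formula (1) therefore makes $\{\theta:C(\nu^\theta)<t\}$ definable. Its image is $\sigma$-compact, and Theorem 4 applies. □

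### D.3 SYMMETRIC HEAVY TAILS

*Proof of Corollary 9. Step 1: identify the lower bound.* Let $Q$ be symmetric about $x$, and put $\bar P=(P+P^x)/2$. If $P\ll Q$, then $d\bar P/dQ$ is invariant under reflection, so

$$\mathrm{KL}(P,Q)=J(P,x)+\mathrm{KL}(\bar P,Q).$$

The minimum over $Q$ is attained at $\bar P$, which inherits a finite moment from $P$. Hence $C$ is given by (8) with $A(\mu)$ in place of $\bar A(\mu)$, and $C\le\bar C$.

The quantity $J(P,x)$ is the Jensen–Shannon divergence between $P$ and $P^x$. This divergence is TV-continuous and tends to $\log2$ as the TV distance tends to one. Consequently $J$ is jointly lower semicontinuous in $(P,x)$ for the weak topology: at finite $x$ this follows from the same property of KL, and at infinite $x$ it follows from tightness.

If $P$ has a density, continuity of translation in $L^1$ makes $J(P,\cdot)$ continuous on $[-\infty,\infty]$. Taking the closure of $A(\mu)$ then adds no constraint, so $\bar C=C$ at instances with densities.

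*Step 2: verify the covering criterion.* Identify $[-\infty,\infty]$ with $[-1,1]$ through $x\mapsto x/(1+|x|)$. Then $\{(\mu,\theta):\theta\in\bar A(\mu)\}$ is semialgebraic with closed fibers. For such a set, $\Theta$ has a finite semialgebraic partition over each part of which the set is relatively closed (van den Dries, 1998, Chapter 6, §2).

Fix a compact subset $E$ of one part and an integer $m$. Consider the instances with mean vector in $E$ and centered moments of order $1+1/m$ at most $m$. Tightness, uniform integrability, and Fatou's lemma show that they form a weakly compact set with continuous means. Countably many such sets cover the model.

On each set, $\bar C$ is upper semicontinuous. Indeed, suppose $\eta$ satisfies the constraints in (8) strictly at $\nu$ but violates them along $\nu^n\to\nu$, at points $\theta^n$. A subsequence of the $\theta^n$ converges to a point of $\bar A(\mu)$, and lower semicontinuity of $J$ gives a contradiction. Hence $\{\bar C<t\}$ is $\sigma$-compact. It lies in $\{C\le t\}$, so Theorem 4 shows that $\bar C$ is achievable.

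*Step 3: bound the constant.* Let $P$ be symmetric about $\mu$ with centered $p$-th moment at most $M$, where $p\in(1,2]$. Put $d=x-\mu>0$ and $y=(8M)^{1/p}$. Pinsker's inequality gives $J(P,x)\ge\frac12\mathrm{TV}(P,P^x)^2$.

If $2d\ge y$, symmetry and Markov's inequality give

$$\mathrm{TV}(P,P^x)\ge P(X<x)-P(X>x)\ge P(|X-\mu|<d)\ge1/2.$$

For $2d<y$, we use Lemma 23 of Anonymous (2026). It states that two symmetric laws with this moment bound and centers at distance $\delta\le y$ have TV distance at least $3\delta/(4\pi y)$. Applying it with $\delta=2d$ and combining the two cases gives

$$1/J(P,x)=O(1+M^{2/p}/d^2),$$

with an absolute constant.

Every $\theta\in\bar A(\mu)$ has $\theta_j\ge\mu^\star$ for some suboptimal arm $j$, so $\bar C$ is finite. In the graph-unimodal case, $j$ can be taken to be a neighbor of the optimum. Conversely, changing only one such neighbor to any $x\ge\mu^\star$ gives a point of $\bar A(\mu)$. This proves (9). □
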